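# Estimation for Nonhomogeneous Poisson Processes from Repeatedly Re-aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise-constant estimator of the rate function of a nonhomogeneous Poisson process needs shrinking intervals to be consistent. We study what happens when event times are not kept, so that stored counts must be split proportionally whenever the grid of equal intervals is refined. For any deterministic refinement schedule and any nonconstant Lipschitz rate, we give a necessary and sufficient condition for the cumulative rate estimator to obey the raw-data central limit theorem. No nonnegative linear splitting rule that preserves totals and constant rates has an integrated bias of smaller order. For the rate function itself, splitting can help. If the rate is positive, nonconstant and twice continuously differentiable, then adding one interval at a time, at a suitable pace, gives mean integrated squared error of order $n^{-4/5}$ after $n$ realizations. Recounting the raw data on a deterministic equal-width grid gives at best $n^{-2/3}$.

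## 1 Introduction

Arrivals to service systems are often modeled by a nonhomogeneous Poisson process (NHPP) with rate function $\lambda$ and cumulative rate function $\Lambda(t)=\int_0^t\lambda(s)\,ds$. Given $n$ independent realizations, which we call days, the method of Law and Kelton [11] divides the day into intervals and averages the counts in each. Henderson [8] analyzed it for intervals of equal width $\delta_n$. If $\lambda$ is Lipschitz and $\delta_n=o(n^{-1/4})$, the estimator of $\Lambda$ obeys the same central limit theorem (CLT) as the estimator of Leemis [13], which stores every event time. For estimating $\lambda$, widths of order $n^{-1/3}$ give mean squared error of order $n^{-2/3}$.

A main attraction of the method is that a simulation program need only hold a table of totals. But reducing $\delta_n$ means counting the old events again, and in [8] they remain in an off-line database. If they have been discarded, the obvious alternative is to split each stored total among the new intervals in proportion to overlap. We ask which of the conclusions of [8] survive, and how the answer depends on the way the widths are reduced.

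Take the day to be $[0,1)$, and let $N_i(t)$ be the number of events in $[0,t)$ on day $i$. Let $J_mF$ be the linear interpolant of a function $F$ at $0,1/m,\ldots,1$.

**Definition 1** *A schedule is a deterministic sequence of positive integers $m_1\le m_2\le\cdots$. The re-aggregation estimator of $\Lambda$ is given by $\Lambda_0=0$ and*
$$n\Lambda_n=J_{m_n}\big((n-1)\Lambda_{n-1}+N_n\big).$$
*The re-aggregation estimator $\lambda_n$ of $\lambda$ is the right derivative of $\Lambda_n$.*

Only $m_n$ totals are stored, and day $n$ is seen only through its interval counts. The function $\lambda_n$ is nonnegative and constant on equal intervals, so realizations can be generated from it exactly as in [8].

Other work on aggregated arrival data fits smoother functions to counts on a given grid (Nicol and Leemis [14], Zheng and Glynn [20]), or chooses the grid from the event times (Chen and Schmeiser [4]). Recursive kernel estimators (Wolverton and Wagner [19]) never revisit old data, but they do not reduce to one equal-width table. Arandjelović et al. [1] repeatedly interpolate a stored histogram in order to track quantiles with a fixed number of moving bins.

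Two classical ideas are closer to our analysis. First, passing from $m$ to $m+1$ intervals is the degree elevation formula for Bernstein polynomials (Farin [5]). This special case links $\lambda_n$ to the Bernstein density estimators of Vitale [18], Babu et al. [2] and Leblanc [12], and to the recursive version of Slaoui and Jmaei [16]. Like the averaged shifted histogram (Scott [15]), these attain the order $n^{-4/5}$ by deliberate smoothing. Second, repeated averaging causes numerical diffusion, and Godunov [6] showed that monotone linear schemes for advection cannot avoid it. We know of no earlier statistical analysis of Definition 1, and of no two-sided error bounds for general sequences of grids.

Our main finding is that squared widths add. Define
$$h_{i,n}^2=\sum_{\mu\in\{m_i,\ldots,m_n\}}\frac1{\mu^2},\qquad \beta_n=\frac1n\sum_{i=1}^n h_{i,n}^2, \tag{1}$$
where each distinct table size is counted once. As regards the bias of $\Lambda_n$ and the integrated variance of $\lambda_n$, day $i$ behaves as though it had been aggregated once at width $h_{i,n}$. This holds up to constants that do not depend on the schedule, even though successive grids may be nested, nearly aligned or unrelated. It has two consequences.

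1. For nonconstant Lipschitz $\lambda$, the raw-data CLT holds at every $t$ if and only if $\beta_n=o(n^{-1/2})$ (Section 2). A table with about $n^a$ intervals therefore needs $a>1/4$ if it grows by doubling, but $a>1/2$ if it grows one interval at a time. Other nonnegative linear rules that preserve totals and constant rates cannot reduce the order of the integrated bias. A rule with negative weights can.

2. For positive, nonconstant $\lambda$ with a Lipschitz derivative, the best order of the mean integrated squared error (MISE) of $\lambda_n$ over all schedules is $n^{-4/5}$ (Section 3). Schedules that retain the CLT for $\Lambda_n$ can achieve $n^{-3/4+\epsilon}$ for any $\epsilon>0$, but not $n^{-3/4}$. Both orders improve on $n^{-2/3}$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $\Rightarrow$ for convergence in distribution. The notation $x_n\asymp y_n$ means that $x_n/y_n$ is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line. They depend only on $\lambda$, except where a particular schedule is specified. Let $\mathcal V_m$ be the space of functions that are constant on each interval $[(j-1)/m,j/m)$, and let $P_m$ be the orthogonal projection onto it. Then $(J_mF)'=P_mF'$.

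## 2 Refining the Estimate of the Cumulative Rate Function

We first follow one day through a fixed chain of table sizes $\mu_1<\cdots<\mu_K$. Put
$$J=J_{\mu_K}\cdots J_{\mu_1},\qquad A=P_{\mu_K}\cdots P_{\mu_1},\qquad h^2=\sum_{k=1}^K\mu_k^{-2},\qquad d_k=\mu_k-\mu_{k-1}.$$
One cannot expect every step to contribute its share of $h^2$. If $\mu_{k-1}$ divides $\mu_k$, for instance, step $k$ changes nothing. We will be able to ignore steps with large $d_k$, because for every $D>0$,
$$\sum_{k\ge2:\ d_k>D}\frac1{\mu_k^2}\le\frac1D\sum_{k\ge2}\Big(\frac1{\mu_{k-1}}-\frac1{\mu_k}\Big)\le\frac1{D\mu_1}. \tag{2}$$
The other steps are handled by the following lemma. It says that a function that is barely changed by refinement is close to one with few values.

**Lemma 1** *Let $m<m'$ and $d=m'-m$. For each integer $r\ge1$, the $m$ old intervals can be grouped into at most $4rd+1$ runs of consecutive intervals such that, if $R$ averages over each run,*
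$$\|f-Rf\|^2\le\frac{9m'^2}{8r^2d^2}\,\|f-P_{m'}f\|^2\qquad\text{for all } f\in\mathcal V_m .$$

**Proof:**

Let $\Delta_s$ be the jump of $f$ at $s/m$, for $1\le s<m$. Let $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. A new interval has at most one point $s/m$ in its interior, and the relative position of that point is $\{m's/m\}=\{ds/m\}$. Hence
$$\|f-P_{m'}f\|^2=\frac1{m'}\sum_{s=1}^{m-1}\psi(ds/m)\,\Delta_s^2. \tag{3}$$

Since $\psi(du)$ vanishes when $u$ is a multiple of $1/d$, we use a partition that is finer near those points. Divide $[0,1/2]$ at $x_l=l^2/(2r^2)$, $0\le l\le r$. For $x\in[x_l,x_{l+1}]$, the product $(x-x_l)(x_{l+1}-x)$ is at most $x/(2r^2)$ if $l=0$. If $l\ge1$ it is at most $(2l+1)^2/(16r^4)\le 9x/(8r^2)$. In both cases it is at most $9x(1-x)/(4r^2)$. Reflect this partition about $1/2$, shrink it by the factor $d$, and repeat it periodically. This divides $[0,1)$ into $2rd$ pieces $[u_-,u_+)$, on each of which
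$$(u-u_-)(u_+-u)\le\frac{9\,\psi(du)}{4r^2d^2}. \tag{4}$$

Make a cut at the first and the last of the points $s/m$ in each piece. There are at most $4rd$ cuts, and they define the runs. An uncut point has both of its neighbors in its own piece. So a run of $\ell\ge2$ intervals lies, with its endpoints, in one piece.

Let $f_1,\ldots,f_\ell$ be the values of $f$ on such a run, with mean $\bar f$. By the Cauchy–Schwarz inequality,
$$\sum_i(f_i-\bar f)^2=\frac1\ell\sum_{i<j}(f_j-f_i)^2\le\frac1\ell\sum_{e=1}^{\ell-1}(f_{e+1}-f_e)^2\sum_{i\le e<j}(j-i)=\frac12\sum_{e=1}^{\ell-1}e(\ell-e)(f_{e+1}-f_e)^2 .$$
If the $e$th jump of the run is at $u$, then $e(\ell-e)\le m^2(u-u_-)(u_+-u)$. Apply (4), sum over runs, divide by $m$, and compare with (3). ■

**Proposition 1** *Suppose that $\lambda$ is Lipschitz with constant $L$. For every chain,*

1. *$\|J\Lambda-\Lambda\|_\infty\le Lh^2/8$, and*
2. *if $\lambda$ is nonconstant, then*
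$$2\int_0^1\lambda'\,(J\Lambda-\Lambda)\ \ge\ \|\lambda\|^2-\|A\lambda\|^2\ \ge\ ch^2,$$
*where $c>0$ depends only on $L$ and $\rho=\max\lambda-\min\lambda$.*

**Proof:**

We have $J\Lambda-\Lambda=\sum_kJ_{\mu_K}\cdots J_{\mu_{k+1}}(J_{\mu_k}\Lambda-\Lambda)$. Interpolation does not increase the supremum norm, and $\|J_\mu\Lambda-\Lambda\|_\infty\le L/(8\mu^2)$. This proves Part 1.

If $G(t)=\int_0^tg$ and $G(1)=\Lambda(1)$, then integration by parts gives
$$2\int_0^1\lambda'\,(G-\Lambda)=2\langle\lambda,\lambda-g\rangle=\|\lambda-g\|^2+\|\lambda\|^2-\|g\|^2. \tag{5}$$
Taking $g=A\lambda$ gives the first inequality of Part 2. Now put $f_0=\lambda$ and $f_k=P_{\mu_k}f_{k-1}$. Since $\|f_k\|\le\|\lambda\|$, (5) and Part 1 also give $\|\lambda-f_k\|\le Lh/2$ for all $k$.

Suppose that $g$ takes at most $q$ values, and let $\phi(y)$ be the squared distance from $y$ to the nearest of them. Then
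$$L\|\lambda-g\|^2\ge\int_0^1\phi(\lambda(t))\,|\lambda'(t)|\,dt\ge\int_{\min\lambda}^{\max\lambda}\phi(y)\,dy\ge\frac{\rho^3}{12q^2}.$$
With $\kappa^2=\rho^3/(12L)$, this reads
$$\|\lambda-g\|\ge\kappa/q. \tag{6}$$

By Pythagoras' theorem, $\|\lambda\|^2-\|A\lambda\|^2=\sum_k\|f_{k-1}-f_k\|^2$. The first term is at least $\kappa^2/\mu_1^2$, by (6).

Call $k\ge2$ good if $d_k\le\kappa/(5Lh)$. For such $k$, apply Lemma 1 to $f_{k-1}$ with $r=1$. The function $Rf_{k-1}$ takes at most $5d_k$ values, so
$$\|f_{k-1}-Rf_{k-1}\|\ge\frac{\kappa}{5d_k}-\frac{Lh}2\ge\frac{\kappa}{10d_k}.$$
The lemma then gives $\|f_{k-1}-f_k\|^2\ge 8\kappa^2/(900\mu_k^2)$.

By (2), the steps that are not good contribute at most
$$\frac{5Lh}{\kappa\mu_1}\le \frac{h^2}2+\frac{25L^2}{2\kappa^2\mu_1^2}$$
to $h^2$. Therefore
$$\frac{h^2}{2}\le\Big(1+\frac{25L^2}{2\kappa^2}\Big)\frac1{\mu_1^2}+\sum_{k\text{ good}}\frac1{\mu_k^2}\le C\sum_k\|f_{k-1}-f_k\|^2,$$
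with $C$ depending only on $L$ and $\kappa$. ■

We now return to a schedule. Since $J_m^2=J_m$,
$$\Lambda_n=\frac1n\sum_{i=1}^nJ_{m_n}\cdots J_{m_i}N_i,$$
so day $i$ passes through a chain with $h=h_{i,n}$. Our benchmark is the raw-data estimator $\bar\Lambda_n=n^{-1}\sum_iN_i$. Let $K_n$ be the number of distinct table sizes used on days $\lceil n/2\rceil,\ldots,n$.

**Proposition 2** *Suppose that $\lambda$ is nonconstant and Lipschitz with constant $L$. The following hold for every schedule.*

1. *$c\beta_n\le\int_0^1|E\Lambda_n-\Lambda|\le\|E\Lambda_n-\Lambda\|_\infty\le L\beta_n/8$.*
2. *If $m_n\to\infty$, then $\|\Lambda_n-\Lambda\|_\infty\to0$ almost surely.*
3. *These three statements are equivalent:*
   - *(a) $\beta_n=o(n^{-1/2})$;*
   - *(b) $\sup_tE(\Lambda_n(t)-\bar\Lambda_n(t))^2=o(1/n)$;*
   - *(c) $\sqrt n(\Lambda_n(t)-\Lambda(t))\Rightarrow\mathcal N(0,\Lambda(t))$ for every $t\in[0,1)$.*
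4. *If $m_n/m_{\lceil n/2\rceil}$ is bounded, then (a) is equivalent to $\sqrt{K_n}/m_n=o(n^{-1/4})$.*

**Proof:**

Averaging Proposition 1 over days gives the upper bound in Part 1. It also gives $\int\lambda'(E\Lambda_n-\Lambda)\ge c\beta_n$, and the lower bound follows because $|\lambda'|\le L$.

Fix $t$ and a chain. The value $JF(t)$ is a convex combination of values of $F$, so it equals $EF(Z)$ for some random point $Z$. Linear functions are preserved, so $EZ=t$. Part 1 of Proposition 1, applied to $F(t)=t^2$, gives $E(Z-t)^2\le h^2/4$. Moreover, $JN_i(t)=\int w\,dN_i$, where $w(x)=P(Z>x)\in[0,1]$ and
$$\int_0^1\big(w(x)-1\{x<t\}\big)^2dx\le E|Z-t|\le h/2 .$$
Summing over days and using Jensen's inequality, we get
$$\operatorname{Var}\big(\Lambda_n(t)-\bar\Lambda_n(t)\big)\le\frac{\|\lambda\|_\infty\sqrt{\beta_n}}{2n}. \tag{7}$$
Because $0\le w\le1$, the $j$th cumulant of $\Lambda_n(t)$ is at most $\Lambda(1)n^{1-j}$.

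In particular, the fourth central moment of $\Lambda_n(t)$ is $O(n^{-2})$, so $\Lambda_n(t)-E\Lambda_n(t)\to0$ almost surely by the Borel–Cantelli lemma. Also $h_{i,n}^2\le2/m_i$, so $\beta_n\to0$ if $m_n\to\infty$. Thus $\Lambda_n\to\Lambda$ almost surely at all rational points of $[0,1]$. Monotonicity and the continuity of $\Lambda$ make the convergence uniform, proving Part 2.

Part 1 and (7) show that (a) implies (b). The ordinary CLT for $\bar\Lambda_n(t)$ shows that (b) implies (c).

Assume (c), and write $b_n=E\Lambda_n-\Lambda$. Since $n\operatorname{Var}\Lambda_n(t)\le\Lambda(1)$, tightness forces $\sqrt n\,b_n(t)$ to be bounded. The variables in (c) are then bounded in mean square, so their means converge and $\sqrt n\,b_n(t)\to0$. If (a) failed, then along a subsequence $b_n/\beta_n$ would converge to $0$ pointwise and boundedly. By dominated convergence, this contradicts the lower bound in Part 1.

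For Part 4, note that $n\beta_n=\sum_\mu n_\mu/\mu^2$. Here $\mu$ runs over the sizes used up to day $n$, and $n_\mu$ is the last such day on which $\mu$ is used. Hence $\beta_n\ge K_n/(2m_n^2)$, which gives one implication.

For the other, put $n^{(0)}=n$ and $n^{(j+1)}=\lceil n^{(j)}/2\rceil$, stopping at 1. Group the sizes according to the range $[n^{(j+1)},n^{(j)}]$ that contains $n_\mu$. Then
$$n\beta_n\le\Big(\sup_k\frac{m_k}{m_{\lceil k/2\rceil}}\Big)^2\sum_j\frac{n^{(j)}K_{n^{(j)}}}{m_{n^{(j)}}^2},$$
which is $o(\sqrt n)$ when $K_n/m_n^2=o(n^{-1/2})$. ■

For regularly growing tables, then, the condition $\delta_n=o(n^{-1/4})$ of [8] becomes $\sqrt{K_n}\,\delta_n=o(n^{-1/4})$, and this condition is also necessary. Doubling keeps $K_n$ bounded and leaves the threshold unchanged. The schedule $m_n=\lceil n^a\rceil$ with $a\le1$ has $K_n\asymp m_n$, and satisfies the CLT only when $a>1/2$. So tracking the width recommended in [8] as closely as possible can destroy the CLT.

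One might hope to avoid this by splitting the totals differently. A *splitting rule* assigns to each refinement a data-independent linear map $Q:\mathcal V_m\to\mathcal V_{m'}$ with $\int Qf=\int f$ and $Q1=1$. These conditions say that no events are lost and that a constant rate stays constant. The rule is *nonnegative* if $f\ge0$ implies $Qf\ge0$. Let $\Lambda_n^Q$ be the estimator obtained by using $Q$ in place of $P_{m'}$ on the stored table.

**Proposition 3** *Suppose that $\lambda$ is nonconstant and Lipschitz. The following hold for every schedule.*

1. *Every nonnegative rule satisfies $\int_0^1|E\Lambda_n^Q-\Lambda|\ge c\beta_n$, with $c$ independent of the rule.*
2. *If $\lambda$ is also monotone, every nonnegative rule satisfies $|E\Lambda^Q_n(t)-\Lambda(t)|\ge|E\Lambda_n(t)-\Lambda(t)|$ for all $t$.*
3. *There is a rule, with weights of either sign, for which*
$$E\|\Lambda_n^Q-\bar\Lambda_n\|^2\le \frac C{n^2}\sum_{i=1}^n\frac1{m_i}+C\Big(\frac1n\sum_{i=1}^n\frac1{m_i^2}\Big)^2 .$$

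**Proof:**

Let $f^*$ be the nondecreasing rearrangement of $f$, and put
$$\mathcal Lf(t)=\int_0^tf^*=\min\Big\{\langle f,g\rangle:0\le g\le1,\ \int_0^1 g=t\Big\}.$$
Extend a nonnegative $Q$ to $L^2[0,1]$ as $QP_m$. Its adjoint maps the set of admissible $g$ into itself, so $\mathcal L(Qf)\ge\mathcal Lf$. Since $Qf\in\mathcal V_{m'}$, the function $\mathcal L(Qf)$ is linear between multiples of $1/m'$. Consequently
$$\mathcal L(Qf)\ge J_{m'}\mathcal Lf .$$
The same holds with $P_{m'}$ in place of $Q$.

The expected contribution of one day to the stored rate is $f=Q_K\cdots Q_2P_{\mu_1}\lambda$. By induction,
$$\mathcal Lf\ \ge\ J\mathcal L\lambda=\mathcal L(A\lambda^*), \tag{8}$$
with equality at $t=1$. The last identity holds because averaging preserves monotonicity.

Thus $f$ is majorized by $A\lambda^*$, and so $\|f\|\le\|A\lambda^*\|$ by the Hardy–Littlewood–Pólya inequality [7]. The rearrangement $\lambda^*$ has the same norm and range as $\lambda$, and is Lipschitz with the same constant. With $F(t)=\int_0^tf$, (5) and Proposition 1 give
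$$2\int_0^1\lambda'(F-\Lambda)\ge\|\lambda^*\|^2-\|A\lambda^*\|^2\ge ch^2 .$$
Averaging over days proves Part 1.

If $\lambda$ is nondecreasing, then $\mathcal L\lambda=\Lambda$ is convex, and (8) gives $F\ge\mathcal Lf\ge J\Lambda\ge\Lambda$. Averaging proves Part 2 in this case. For nonincreasing $\lambda$, apply the same argument to $-\lambda$.

For Part 3, let $S_mF$ be the interpolant of $F$ at the multiples of $1/m$ from the span of $t,\sin\pi t,\ldots,\sin(m-1)\pi t$. Here $F(0)=0$. When refining, apply $S_m$ to the cumulative table and read off the values at the new breakpoints. This is a splitting rule. The spans are nested, so $S_{m'}S_m=S_m$ for $m'>m$, and day $i$ contributes $B_iN_i$ with $B_i=J_{m_n}S_{m_i}$.

The standard error bound for trigonometric interpolation [3, Section 5.1], applied to the odd periodic extension of $F(t)-tF(1)$, gives
$$\|(S_mF-F)^{(j)}\|\le Cm^{j-\nu}\|F^{(\nu)}\|,\qquad \nu\in\{1,2\},\ 0\le j\le\nu .$$
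Linear interpolation satisfies the same bound with $j=0$. Hence $\|B_iF-F\|\le Cm_i^{-\nu}\|F^{(\nu)}\|$.

Taking $\nu=2$ and $F=\Lambda$ bounds the bias. For the variance, put $X=N_i-\Lambda$ and $F=J_{m_i}X$. Then $B_iX=B_iF$, $E\|F'\|^2=m_i\Lambda(1)$ and $E\|F-X\|^2\le\Lambda(1)/m_i$. Taking $\nu=1$ gives $E\|B_iX-X\|^2\le C/m_i$, and independence of the days completes the proof. ■

**Remark 1** By Part 1, no nonnegative rule achieves $E\|\Lambda_n^Q-\bar\Lambda_n\|^2=o(1/n)$ unless $\beta_n=o(n^{-1/2})$. The rule in Part 3 achieves it for $m_n=\lceil n^a\rceil$ with any $a>1/4$, but it may produce negative rates. The obstruction is therefore nonnegativity, as in Godunov's theorem. We do not treat nonlinear rules.

## 3 Refining the Estimate of the Rate Function

We again start with one chain. Let $A(t,x)$ be the kernel of the operator $A$, so that day $i$ contributes $\int A(t,x)\,dN_i(x)$ to $n\lambda_n(t)$. The integrated variance of this contribution lies between $\min\lambda$ and $\max\lambda$ times
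$$\|A\|_{\rm HS}^2=\int_0^1\!\!\int_0^1A(t,x)^2\,dx\,dt .$$
For a single grid this quantity equals the number of intervals.

**Proposition 4** *For every chain,*

1. *$\dfrac1{9h}\le\|A\|_{\rm HS}^2\le\dfrac{12}h$, and*
2. *if $|\lambda'|\le L$ and $\lambda'$ is Lipschitz with constant $L'$, then $\|A\lambda-\lambda\|_\infty\le(L+L'/2)/\mu_1$.*

**Proof:**

Let $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos\pi jt$ for $j\ge1$. Identity (5) and Part 1 of Proposition 1 do not use the sign of $\lambda$. Applied to $\varphi_j$, they give
$$\langle\varphi_j,A\varphi_j\rangle\ge1-\pi^2j^2h^2/4.$$
This is at least $1/2$ for $0\le j\le\sqrt2/(\pi h)$. Hence $\|A\|_{\rm HS}^2\ge\sqrt2/(4\pi h)\ge1/(9h)$.

The upper bound is immediate if $K=1$. Otherwise $A=T_K\cdots T_2$, where $T_k=P_{\mu_k}P_{\mu_{k-1}}$. All of these operators act on a common finite-dimensional space of step functions. Let $s_1\ge s_2\ge\cdots$ denote singular values.

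Horn's inequality states that $\prod_{j\le q}s_j(TT')\le\prod_{j\le q}s_j(T)s_j(T')$ for all $q$, and such product inequalities imply the corresponding inequality for sums of squares [9, Section 3.3]. Since $T_2$ has rank at most $\mu_1$, we obtain
$$\|A\|_{\rm HS}^2\le\sum_{j=1}^{\mu_1}\prod_{k=2}^Ks_j(T_k)^2. \tag{9}$$

Every $s_j(T_k)$ is at most 1. If $j\ge6d_k$, apply Lemma 1 with $r=\lfloor j/(6d_k)\rfloor\ge j/(12d_k)$. The condition $Rf=0$ defines a subspace of $\mathcal V_{\mu_{k-1}}$ of codimension at most $4rd_k+1\le j-1$. On this subspace,
$$\|P_{\mu_k}f\|^2=\|f\|^2-\|f-P_{\mu_k}f\|^2\le\Big(1-\frac{8r^2d_k^2}{9\mu_k^2}\Big)\|f\|^2 .$$
The min–max principle gives $s_j(T_k)^2\le\exp(-j^2/(162\mu_k^2))$.

By (2), for $j\le\mu_1$,
$$j^2\sum_{k\ge2:\ d_k\le j/6}\frac1{\mu_k^2}\ \ge\ j^2\Big(h^2-\frac1{\mu_1^2}-\frac6{j\mu_1}\Big)\ \ge\ j^2h^2-7 .$$
So (9) is at most $e^{7/162}\sum_{j\ge1}e^{-j^2h^2/162}\le12/h$, proving Part 1.

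For Part 2, let $e_m=P_m\lambda-\lambda$, so that $\|e_m\|_\infty\le L/(2m)$. We claim that for $m<m'$,
$$\|P_{m'}e_m\|_\infty\le\Big(L+\frac{L'}2\Big)\Big(\frac1m-\frac1{m'}\Big). \tag{10}$$
If $m'>2m$, this follows from the bound on $e_m$.

Suppose that $m'\le2m$. Extend $\lambda$ linearly beyond 1, and extend the grid with it. The integral of $e_m$ over $[x,x+1/m)$ is the error at $x$ in interpolating $\Lambda(\cdot+1/m)-\Lambda(\cdot)$. That function has second derivative bounded by $L'/m$, so the integral is at most $L'/(8m^3)$ in absolute value. Removing the piece $[x+1/m',x+1/m)$, we find
$$\Big|m'\int_x^{x+1/m'}e_m\Big|\le\frac{L'm'}{8m^3}+\frac{Lm'}{2m}\Big(\frac1m-\frac1{m'}\Big).$$
The first term is at most $L'/(2mm')$, and (10) follows.

Finally, $A\lambda-\lambda=\sum_kP_{\mu_K}\cdots P_{\mu_{k+1}}e_{\mu_k}$. Bound the terms with $k<K$ by (10), and the last term by $L/(2\mu_K)$. The resulting sum telescopes. ■

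The two parts involve different widths, and this is the source of the gain. The bias is controlled by the width $1/\mu_1$ at which a day was recorded, however often it is later split. The variance is controlled by $h$, which can be of order $\mu_1^{-1/2}$.

Write $\mathrm{MISE}_n=E\|\lambda_n-\lambda\|^2$ and $v_n=n^{-2}\sum_{i\le n}1/h_{i,n}$. To show the range of possible behavior, we use the following schedules, indexed by $a>0$ and $0\le b\le\min(a,1)$:
$$m_n=\big\lceil\lceil n^b\rceil^{a/b}\big\rceil\quad(b>0),\qquad m_n=2^{\lceil a\log_2n\rceil}\quad(b=0). \tag{11}$$
They have $m_n\asymp n^a$ and $K_n\asymp n^b$.

**Proposition 5** *Suppose that $\lambda$ is positive on $[0,1]$, is nonconstant, and has a Lipschitz derivative.*

1. *For every schedule,*
$$c\big(m_n^{-2}+\beta_n^2+v_n\big)\le\mathrm{MISE}_n\le C\Big[\Big(\frac1n\sum_{i=1}^n\frac1{m_i}\Big)^2+v_n\Big].$$
*In particular, $\mathrm{MISE}_n\to0$ if and only if $m_n\to\infty$ and $v_n\to0$.*
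2. *Every schedule has $\mathrm{MISE}_n\ge cn^{-4/5}$. If the CLT of Proposition 2 holds at every $t$, then $n^{3/4}\,\mathrm{MISE}_n\to\infty$.*
3. *For the schedules (11),*
$$\mathrm{MISE}_n\asymp n^{-2a}+n^{a-b/2-1},$$
*and the CLT of Proposition 2 holds at every $t$ if and only if $2a-b>1/2$.*

**Proof:**

By Proposition 4, the integrated variance lies between $cv_n$ and $Cv_n$, and the bias is at most $Cn^{-1}\sum_i1/m_i$. Since $E\lambda_n$ takes at most $m_n$ values, (6) gives $\|E\lambda_n-\lambda\|\ge\kappa/m_n$. Also $\|E\lambda_n-\lambda\|\ge\|E\Lambda_n-\Lambda\|_\infty\ge c\beta_n$. This proves Part 1.

Jensen's inequality gives $v_n\ge1/(n\sqrt{\beta_n})$. Hence
$$\mathrm{MISE}_n\ge c\Big(\beta_n^2+\frac1{n\sqrt{\beta_n}}\Big).$$
The right side is at least a constant times $n^{-4/5}$. It is of larger order than $n^{-3/4}$ if $\beta_n=o(n^{-1/2})$. This proves Part 2.

For (11), the CLT criterion is Part 4 of Proposition 2. We next show that $v_n\asymp n^{a-b/2-1}$. If $b=0$, this holds because $h_{i,n}\asymp1/m_i$. If $b>0$, then $\lceil n^b\rceil$ takes every positive integer value, and different values give different table sizes. So for $i<n$,
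$$h_{i,n}^2\ge\frac{n^b-i^b}{m_n^2}\ge\frac{b\,n^{b-1}(n-i)}{m_n^2},$$
while $h_{n,n}=1/m_n$. Summing gives $v_n\le Cn^{a-b/2-1}$. The reverse bound holds because $h_{i,n}^2\le Cn^{b-2a}$ for $i\ge n/2$.

Finally, $(n^{-1}\sum_i1/m_i)^2$ is of order $n^{-2a}$ if $a<1$, and is $o(v_n)$ if $a\ge1$. Part 3 now follows from Part 1. ■

For comparison, recounting the raw data on $m$ equal intervals gives a MISE of at least $\kappa^2/m^2+\Lambda(1)m/n\ge cn^{-2/3}$. Doubling with $a=1/3$ matches that order.

The choice $a=3/8$, $b=1/4-2\epsilon$, with $\epsilon>0$ small, retains the CLT and has MISE of order $n^{-3/4+\epsilon}$. The choice $a=b=2/5$ gives up the CLT and attains $n^{-4/5}$. This is the minimax order for twice differentiable rates even when every event time is available; see Kutoyants [10].

**Remark 2** The usual consistency condition $n\delta_n\to\infty$ is no longer necessary. With $b=1$, the MISE tends to 0 for all $1\le a<3/2$. Thus $\lambda_n$ can be consistent when the table has far more intervals than events have been observed.

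In the optimal case the table grows one interval at a time, and the constants can be computed. Put $\mathcal D\lambda(t)=\big(t(1-t)\lambda'(t)\big)'$.

**Proposition 6** *Suppose that $\lambda$ is positive and twice continuously differentiable on $[0,1]$, and let $m_n=\lceil\gamma n^{2/5}\rceil$ for some $\gamma>0$. Define*
$$\tau^2(t)=\frac{4\sqrt\gamma\,\lambda(t)}{3\sqrt{\pi t(1-t)}} .$$

1. *Fix $t\in(0,1)$, and let $t_n$ be the midpoint of the interval containing $t$ on day $n$. Then*
$$n^{2/5}\big(\lambda_n(t)-\lambda(t_n)\big)\Rightarrow\mathcal N\Big(\frac{\mathcal D\lambda(t)}{3\gamma},\ \tau^2(t)\Big).$$
2. *As $n\to\infty$,*
$$n^{4/5}\,\mathrm{MISE}_n\to\frac1{\gamma^2}\Big(\frac{\|\lambda'\|^2}{12}+\frac{\|\mathcal D\lambda\|^2}9\Big)+\int_0^1\tau^2(t)\,dt .$$

**Proof:**

After some fixed day, every refinement adds one interval. The earlier days contribute $O(1/n)$ to the bias and $O(1/n^2)$ to the variance, uniformly in $t$. We ignore them, along with the finitely many days with $m_i=1$.

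Number intervals from 0. Refining from $m$ to $m+1$ intervals replaces the values $(f_j)$ by $(l/m)f_{l-1}+(1-l/m)f_l$ on new interval $l$. These weights describe the removal of a random ball from an urn of $m$ balls, $l$ of which are black.

Let $M=m_n$, let $t$ lie in interval $l$ on day $n$, and put $p=l/(M-1)$. Iterating, a day recorded on $m$ intervals contributes the value $Ef_H$ at $t$. Here $H$ is the number of black balls in $m-1$ draws without replacement from $M-1$ balls, $l$ of which are black. Thus
$$EH=(m-1)p,\qquad \sigma^2=\operatorname{Var}H=(m-1)p(1-p)\frac{M-m}{M-2}.$$
We use the fact that a hypergeometric variable is distributed as a sum of independent Bernoulli variables [17].

For the bias, let $f_j$ be the average of $\lambda$ on interval $j$, so that $f_j=\lambda((j+1/2)/m)+O(m^{-2})$. The variable $X=(H+1/2)/m$ satisfies
$$EX-t_n=\Big(\frac12-p\Big)\Big(\frac1m-\frac1M\Big),\qquad\operatorname{Var}X=p(1-p)\Big(\frac1m-\frac1M\Big)+O(m^{-2}),$$
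and $E(X-t_n)^4=O(m^{-2})$. Taylor's theorem and the uniform continuity of $\lambda''$ give
$$Ef_H=\lambda(t_n)+\frac12\Big(\frac1m-\frac1M\Big)\mathcal D\lambda(t)+o(1/m)$$
as $m\to\infty$, uniformly in $t$ and $M\ge m$. Since $n^{-1}\sum_i1/m_i\sim5/(3M)$, we have, uniformly in $t$,
$$E\lambda_n(t)=\lambda(t_n)+\frac{\mathcal D\lambda(t)}{3M}+o(1/M). \tag{12}$$
Now $\lambda(t_n)-\lambda(t)=\lambda'(t)(t_n-t)+O(M^{-2})$, and $t_n-t$ has mean zero on each interval. The cross term in the integrated squared bias is therefore $o(M^{-2})$. This gives the first term of Part 2.

For the variance, we have
$$\frac{n}{\sqrt M}\operatorname{Var}\lambda_n(t)=\frac1n\sum_iY_i(t),\qquad Y_i(t)=\frac{m}{\sqrt M}\sum_jP(H=j)^2f_j,$$
where $m=m_i$ and $H$ is the corresponding hypergeometric variable. If $\pi_1,\pi_2,\ldots$ are the Bernoulli parameters, then
$$|Ee^{\mathrm i\theta H}|^2=\prod_\nu\big(1-4\pi_\nu(1-\pi_\nu)\sin^2(\theta/2)\big)\le e^{-4\sigma^2\sin^2(\theta/2)}.$$
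Fourier inversion gives $\max_jP(H=j)\le C/\sigma$. Parseval's identity and dominated convergence give $\sum_jP(H=j)^2\sim1/(2\sqrt\pi\,\sigma)$ as $\sigma\to\infty$.

Fix $t\in(0,1)$, let $i/n\to u\in(0,1)$, and put $z=u^{2/5}$. Then $\sigma^2\sim Mt(1-t)z(1-z)$. Replacing $f_j$ by $\lambda(t)$ changes $\sum_jP(H=j)^2f_j$ by at most $(C/\sigma)E|f_H-\lambda(t)|=o(1/\sigma)$. Hence
$$Y_i(t)\to\frac{\lambda(t)}{2\sqrt{\pi t(1-t)}}\sqrt{\frac z{1-z}}. \tag{13}$$

If $1\le l\le M-2$ and $m_i<M$, then $p(1-p)\ge t(1-t)/4$ and $1-m_i/M\ge c(1-i/n)$. In that case
$$Y_i(t)\le C\,[t(1-t)(1-i/n)]^{-1/2}.$$
The two end intervals have total length $2/M$, the days with $m_i=M$ form a fraction $O(1/M)$ of all days, and $Y_i\le C\sqrt M$ always. So these exceptional cases are negligible. Dominated convergence now applies to (13), both for fixed $t$ and after integrating over $t$. Since
$$\int_0^1\sqrt{\frac z{1-z}}\,du=\frac52\int_0^1\frac{z^2\,dz}{\sqrt{1-z}}=\frac83,$$
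we obtain $n^{4/5}\operatorname{Var}\lambda_n(t)\to\tau^2(t)$, together with its integrated form. This completes Part 2.

Finally, $\lambda_n(t)$ is a Poisson integral to which each event contributes at most $M/n=o(n^{-2/5})$. All cumulants of $n^{2/5}\lambda_n(t)$ of order three or more therefore tend to 0. Together with (12), this proves Part 1. ■

The operator $\mathcal D$ and the factor $(t(1-t))^{-1/2}$ also appear in the bias and variance of Bernstein density estimators [12, 18], as degree elevation would suggest. Here they arise although no polynomial is fitted and no event time is ever seen. The bias in (12) is $O(1/m_n)$ up to the endpoints, so no boundary correction is needed.
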